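# A direct proof of the convergence of stochastic approximations under a subgeometric Markov dynamic

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the stochastic approximation

$$\theta_k=\theta_{k-1}+\Delta_kH_{\theta_{k-1}}(X_k),$$

with adaptive truncations, when the Markov dynamic of $(X_k)$ satisfies a subgeometric drift condition. The main theorem of Debavelaere, Durrleman and Allassonnière asserts that a condition (A3) on the Poisson equation holds, and deduces almost sure convergence. We prove the convergence under their hypotheses, one of which turns out to be unnecessary. The proof replaces the Poisson equation by an inequality obtained directly from the drift condition. It uses no rate of convergence theorem for Markov chains and no earlier theorem on stochastic approximation. The assertion about (A3) is false as stated: we give two counterexamples and prove a corrected form of its regularity part.

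**MSC 2010 subject classifications:** Primary 62L20, 60J05.

**Keywords and phrases:** Stochastic approximation, Markovian dynamic, subgeometric drift, Poisson inequality.

## 1. Introduction

Stochastic approximation looks for the zeros of a mean field $h(\theta)=\pi_\theta(H_\theta)$ that cannot be computed. In adaptive MCMC and in stochastic EM algorithms, one can only simulate a Markov kernel $P_\theta$ that leaves $\pi_\theta$ invariant. The usual analysis [4] solves the Poisson equation $g_\theta-P_\theta g_\theta=H_\theta-h(\theta)$ and studies the regularity of $\theta\mapsto g_\theta$. Andrieu, Moulines and Priouret [1] combined it with the expanding truncations of [6]. They collected the required estimates in a condition (A3), which they verified under a geometric drift condition. Further results for geometrically ergodic kernels appear in [2, 9].

For subgeometric kernels, Atchadé and Fort [3, Section 2.6] proved convergence under a polynomial drift condition, for kernels that share one invariant distribution and are Lipschitz in $\theta$. They use resolvents, polynomial rates of ergodicity and the stability argument of [1]. Debavelaere, Durrleman and Allassonnière [7, Theorem 3.1] allow a general concave drift, Hölder regularity and a varying $\pi_\theta$. Their theorem makes two assertions: (A3) holds, and therefore the algorithm converges. Their argument passes through quantitative ergodicity [8], the Hölder continuity of $P_\theta^k$, of $h$ and of $g_\theta$, a uniform moment bound, and the convergence theorem of [1]. We know of no other proof in this generality.

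In this paper, we prove the convergence assertion in full by a more elementary route. The only outside tools are standard martingale inequalities and martingale convergence. We do not prove the assertion about (A3), because it is false, as Section 5 shows. The convergence therefore cannot be deduced from the theorem of [1] in the way proposed in [7].

Several ingredients are classical. The residual kernel and formula (5) come from Nummelin's theory [14]; see [10, 11] for recent uses. Concave and time-dependent transforms of a drift function appear in [8, 12]. Lemma 4.3 follows the martingale and perturbed test function methods [4, 13]. Approximate Poisson equations and martingale moments of order below two are used in [3]. Freezing the parameter on a time window is standard in adaptive MCMC [15], and the final restart and level-crossing arguments follow [1, 6]. The simplification comes from Lemma 4.2, in which a small multiple of a drift function absorbs all the approximation errors at once.

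## 2. Stochastic approximation framework

We keep the labels of [7] for the hypotheses. The state space $\mathcal X$ is a measurable space, $\Theta$ is an open subset of $\mathbb R^d$, and $\|f\|_W=\sup_x|f(x)|/W(x)$.

### 2.1. Markovian dynamic

Let $(P_\theta)_{\theta\in\Theta}$ be a jointly measurable family of Markov kernels on $\mathcal X$. One iteration is

$$X_k\sim P_{\theta_{k-1}}(X_{k-1},\cdot),\qquad \theta_k=\theta_{k-1}+\Delta_kH_{\theta_{k-1}}(X_k).\tag{1}$$

The natural filtration is denoted by $(\mathcal F_k)$.

**(A2)** Each $P_\theta$ has a unique invariant probability $\pi_\theta$, and $H:\Theta\times\mathcal X\to\mathbb R^d$ is measurable.

Put $h(\theta)=\pi_\theta(H_\theta)$. For $\psi\in C^1(\Theta)$, write $\dot\psi=\langle\nabla\psi,h\rangle$.

**(A1)** The field $h$ is continuous. There are a $C^1$ function $w:\Theta\to[0,\infty)$ and constants $0<M_0<M_1\le\infty$ such that, with $\mathcal L=\{\dot w=0\}$ and $\mathcal W_M=\{w\le M\}$:

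- (i) $w<M_0$ on $\mathcal L$;
- (ii) $\mathcal W_{M_1}$ is compact;
- (iii) $\dot w<0$ outside $\mathcal L$;
- (iv) the closure of $w(\mathcal L)$ has empty interior.

### 2.2. Truncation process

Take compact sets $\mathcal K_j\subset\operatorname{int}\mathcal K_{j+1}$ with union $\Theta$, thresholds $(\varepsilon_k)$, a set $K\subset\mathcal X$, and a measurable map $\Phi$ with values in $K\times\mathcal K_0$.

The algorithm consists of successive *runs*, and run $0$ starts at time $0$. If run $j$ starts at time $n$, it follows (1) from the point $\Phi(X_n,\theta_n)$. It ends at the first $k>n$ at which $\theta_k\notin\mathcal K_j$ or the increment of the parameter has norm greater than $\varepsilon_k$. Run $j+1$ starts at that time.

### 2.3. Control of the fluctuations and step sizes

The following condition is not used in our convergence proof. We recall it for Section 5.

**(A3)** The Poisson equation has a solution $g_\theta$ for each $\theta$. There are $W:\mathcal X\to[1,\infty]$, not identically infinite, $\alpha\in(0,1]$ and $p\ge2$ such that, on each compact $\mathcal K\subset\Theta$:

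- (i) $H_\theta$, $g_\theta$ and $P_\theta g_\theta$ are bounded for $\|\cdot\|_W$, and the last two are $\alpha$-Hölder in $\theta$ for this norm;
- (ii) for any steps, the recursion (1) started at $(x,\theta)\in\mathcal X\times\mathcal K$ satisfies $\mathbb E[W^p(X_k);\ \theta_1,\dots,\theta_{k-1}\in\mathcal K]\le C_kW^p(x)$;
- (iii) for some thresholds, $C_k$ can be taken independent of $k$ when the event is further restricted by $|\theta_i-\theta_{i-1}|<\varepsilon_i$ for $i<k$.

The condition on the step sizes involves two exponents $p$ and $\alpha$.

**(A4)** The sequences $(\Delta_k)$ and $(\varepsilon_k)$ are positive and non-increasing, $\varepsilon_k\to0$, $\sum_k\Delta_k=\infty$, and

$$\sum_k\left(\Delta_k^2+\Delta_k\varepsilon_k^\alpha+(\Delta_k/\varepsilon_k)^p\right)<\infty.$$

Replacing $\varepsilon_k$ by $\varepsilon_{k-1}$ preserves (A4), so either indexing of the thresholds is covered.

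## 3. Convergence under subgeometric conditions

We now state the hypotheses of [7].

**(DRI)** The kernels $P_\theta$ are irreducible and aperiodic. There are $V:\mathcal X\to[1,\infty)$ and $p\ge2$ with the following property. To each compact $\mathcal K\subset\Theta$ correspond $b,\delta_0>0$, a probability $\nu$, a set $\mathcal C$, and an increasing concave $C^1$ function $\phi:[1,\infty)\to(0,\infty)$ with $\phi'(v)\to0$ as $v\to\infty$, such that for $\theta\in\mathcal K$,

$$P_\theta V^p\le V^p-\phi\circ V^p+b\mathbf 1_{\mathcal C},\qquad P_\theta(x,\cdot)\ge\delta_0\mathbf 1_{\mathcal C}(x)\,\nu.\tag{2}$$

The rate attached to $\phi$ in [8] is

$$r_k=\phi\big(I^{-1}(k)\big),\qquad I(v)=\int_1^v\frac{du}{\phi(u)}.\tag{3}$$

**(H1)** For each compact $\mathcal K$, there are $s\ge p$ and $q$ with $1/q+1/s=1$ such that, with $U=(\phi\circ V^p)^{1/s}$,

$$\sum_k r_k^{-1/q}<\infty,\qquad\sup_{\theta\in\mathcal K}\|H_\theta\|_U<\infty.$$

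**(H2)** There is $\alpha\in(0,1)$, and for each compact $\mathcal K$ there are $\beta\in[0,1]$ and $C$, such that for $\theta,\theta'\in\mathcal K$ at distance $\delta>0$:

- (i) some integer $T\ge1$ satisfies $T\delta^{\beta-\alpha}+\delta^{-\alpha}\sum_{k\ge T}r_k^{-1/q}\le C$;
- (ii) $|H_\theta-H_{\theta'}|\le C\delta^\beta V^p$;
- (iii) $\|P_\theta f-P_{\theta'}f\|_U\le C\delta^\beta\|f\|_U$ whenever $\|f\|_U<\infty$.

The remaining hypothesis of [7], labelled (H3), is that $(\phi\circ V^p)/V^p$ is bounded away from zero on $\mathcal C$. We do not need it.

**Remark 3.1.** The sequence (3) is the rate, depending only on $\phi$, that [7] takes from [8] and computes in its applications. We use it only as a numerical sequence. The ergodicity bound [7, Eq. (11)] does not follow from (DRI) (see Section 5.1), and we do not assume it.

**Remark 3.2.** In [7], (A3) is claimed with $W=V$, the exponent $p$ of (DRI) and the exponent $\alpha$ of (H2). These are therefore the exponents in (A4). If $\alpha$ is allowed to depend on $\mathcal K$, the proof of Theorem 3.1 is unchanged, provided (A4) holds for each of its values.

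**Theorem 3.1.** *Assume (DRI), (H1), (H2), (A1), (A2) and (A4). Suppose that $\sup_KV<\infty$ and $\mathcal K_0\subset\mathcal W_{M_0}$. Then, from any initial point, almost surely the number of runs is finite and $d(\theta_k,\mathcal L)\to0$.*

## 4. Proof of Theorem 3.1

### 4.1. Sketch of proof

To show that $w(\theta_k)$ tends to decrease, an upper bound on the noise is enough. We approximate the noise by $u-P_\theta u$ with $u$ bounded, and dominate the error using the drift condition. This gives a Poisson *inequality* (Lemma 4.2). An approximation at one parameter remains valid nearby, so finitely many functions $u$ suffice, and a partition of unity makes the dependence on $\theta$ Lipschitz.

Summing the inequality along a run gives a descent estimate (Lemma 4.3). Lemma 4.4 shows that a late run is unlikely to exceed a threshold $\varepsilon_k$. Stability and convergence then follow by looking at the upcrossings of $w(\theta_k)$.

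### 4.2. Consequences of the hypotheses

Fix $\mathcal K=\mathcal K_j$ with $j\ge1$, so that $\mathcal K$ has non-empty interior. Constants $C$ may change from line to line. They never depend on $x$, on $\theta\in\mathcal K$ or on time indices. Set

$$F=V^p+b/\delta_0,\qquad D=\phi\circ V^p=U^s,\qquad Q_\theta(x,\cdot)=P_\theta(x,\cdot)-\delta_0\mathbf 1_{\mathcal C}(x)\nu .$$

The set $\mathcal C$ is non-empty, since otherwise $P_\theta^kV^p\le V^p-k\phi(1)$ for all $k$. Applying (2) at a point of $\mathcal C$ gives $\nu(F)<\infty$. By (2), $Q_\theta$ is a sub-Markov kernel and

$$Q_\theta F\le F-D,\qquad\text{hence}\qquad\sum_{i\ge0}Q_\theta^iD\le F.\tag{4}$$

In particular $\phi(1)\le D\le F$. Since $Q_\theta^m1$ decreases in $m$, we also get $Q_\theta^m1\le CF/m$. Iterating $\pi_\theta=\pi_\theta Q_\theta+\delta_0\pi_\theta(\mathcal C)\nu$ and using dominated convergence yields

$$\pi_\theta=\delta_0\pi_\theta(\mathcal C)\sum_{i\ge0}\nu Q_\theta^i.\tag{5}$$

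Thus $\pi_\theta(\mathcal C)>0$ and $\pi_\theta(D)\le\nu(F)$.

**Lemma 4.1.** *The exponents*

$$\lambda=\frac{\beta-\alpha}{\beta q},\qquad\rho=\frac{p(1+\alpha)}{p+\alpha},\qquad t=\frac1\rho-\lambda$$

*satisfy $0<\lambda<1<\rho<2$ and $1/s<t<1$. Moreover $\sum_k\Delta_k^\rho<\infty$, and*

$$I(V^p)\le CD^\lambda,\qquad F\le CD^{1+\lambda}.\tag{6}$$

*Proof.* For every small $\delta$, (H2-i) gives $T\le C\delta^{\alpha-\beta}$ with $\sum_{i\ge T}r_i^{-1/q}\le C\delta^\alpha$. This forces $T\to\infty$ as $\delta\to0$, so $\beta>\alpha$. For large $k$, choose $\delta$ with $C\delta^{\alpha-\beta}=k/2$. As $(r_i)$ is non-decreasing,

$$(k/2)\,r_k^{-1/q}\le Ck^{-\alpha/(\beta-\alpha)},$$

that is, $k\le Cr_k^\lambda$. Taking $k=\lfloor I(v)\rfloor$ gives $I(v)\le C\phi(v)^\lambda$ for large $v$, and hence for all $v\ge1$. Since $v-1\le\phi(v)I(v)$, (6) follows.

Next, $\Delta_k^\rho$ is the geometric mean of $\Delta_k\varepsilon_k^\alpha$ and $(\Delta_k/\varepsilon_k)^p$ with weights $p/(p+\alpha)$ and $\alpha/(p+\alpha)$, so it is summable. Finally, $1/q\ge1-1/p$ gives

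$$t-\frac1s=\frac{\alpha}{\beta q}-\frac{\alpha}{1+\alpha}\Big(1-\frac1p\Big)>0.$$

The other inequalities are immediate. □

### 4.3. A Poisson inequality

**Lemma 4.2.** *Let $\psi\in C^1(\Theta)$ and $\eta>0$. There are $\delta>0$ and jointly measurable functions $g_\theta\ge0$, $\theta\in\mathcal K$, with $g_\theta^\rho\le CD$ and $|g_\theta-g_{\theta'}|\le C|\theta-\theta'|$, such that*

$$\langle\nabla\psi(\theta''),H_{\theta'}\rangle\le\dot\psi(\theta)+\eta+g_\theta-P_\theta g_\theta\tag{7}$$

*whenever $\theta,\theta'\in\mathcal K$, $|\theta-\theta'|\le\delta$ and $\theta''$ lies on the segment $[\theta,\theta']$.*

*Proof.* We measure errors with the weight $\bar U=D^t$. Since $t>1/s$ and $F\le CD^2$, we have $U^{1-\epsilon}F^\epsilon\le C\bar U$ for $\epsilon=(t-1/s)/2$. Therefore

$$\|f\|_{\bar U}\le C\|f\|_U^{1-\epsilon}\|f\|_F^{\epsilon}.\tag{8}$$

In particular, by (H1) and (H2-ii), $\theta\mapsto H_\theta$ is continuous for $\|\cdot\|_{\bar U}$.

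*Approximation at one parameter.* We claim that any $f$ with $\|f\|_U<\infty$ and $\pi_\theta(f)=0$ is a $\|\cdot\|_{\bar U}$-limit of functions $u-P_\theta u$ with $u$ bounded. By (8), $\|f\mathbf 1_{F>R}\|_{\bar U}\to0$ as $R\to\infty$. Since $\pi_\theta(\bar U)<\infty$, truncating and recentring reduces the claim to bounded $f$. For such $f$, the function $u_m=\sum_{i<m}Q_\theta^if$ is bounded and

$$f-(u_m-P_\theta u_m)=Q_\theta^mf+\delta_0\nu(u_m)\mathbf 1_{\mathcal C}.$$

Here $\nu(u_m)\to0$ by (5). Also $|Q_\theta^mf|\le C\min(1,F/m)$, so $\|Q_\theta^mf\|_{\bar U}\to0$ by (8). This proves the claim.

*Gluing.* Put $f_\theta=\langle\nabla\psi(\theta),H_\theta\rangle-\dot\psi(\theta)$ and fix $\eta'>0$. For bounded $u$, the set of $\theta$ such that $\|f_\theta-u+P_\theta u\|_{\bar U}<\eta'$ is open in $\mathcal K$, by (H2-iii) and the continuity of $f_\theta$. By the claim, these sets cover $\mathcal K$. Take a finite subcover, given by $u^1,\dots,u^N$, and a subordinate Lipschitz partition of unity $(\chi_i)$. Then $u_\theta=\sum_i\chi_i(\theta)u^i$ satisfies $f_\theta\le u_\theta-P_\theta u_\theta+\eta'\bar U$. By uniform continuity, for small enough $\delta<d(\mathcal K,\mathbb R^d\setminus\Theta)$,

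$$\langle\nabla\psi(\theta''),H_{\theta'}\rangle\le\dot\psi(\theta)+u_\theta-P_\theta u_\theta+2\eta'\bar U.$$

*Absorbing the error.* Let $G=\int_1^{V^p}\phi(v)^{t-1}dv$. This is a concave function of $V^p$, so (2) gives

$$P_\theta G\le G+D^{t-1}(P_\theta V^p-V^p)\le G-\bar U+b',\qquad b'=b\,\phi(1)^{t-1}.$$

By (6), $G\le D^tI(V^p)\le CD^{1/\rho}$. Choose $\eta'=\eta/(2b')$. Then $g_\theta=u_\theta+2\eta'G+\max_i\sup|u^i|$ has all the stated properties. □

### 4.4. Descent along a run

Start (1) at a deterministic time $n$ from a point of $K\times\mathcal K_0$. All bounds below are uniform in this point. Define

$$\tau=\inf\{k>n:\ \theta_k\notin\mathcal K\text{ or }|\theta_k-\theta_{k-1}|>\varepsilon_k\},\qquad\mu_k(f)=\mathbb E[f(X_k);\ k\le\tau].$$

For $f\ge0$ we have $P_\theta f\le Q_\theta f+\nu(f)$. Conditioning on $\mathcal F_k$ therefore shows that

$$Q_\theta f\le f'\ \text{ for all }\theta\in\mathcal K\quad\Longrightarrow\quad\mu_{k+1}(f)\le\mu_k(f')+\nu(f).\tag{9}$$

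With (4), this shows that $\mu_k(F)$ is finite and that $\mu_k(D)\le\mu_k(F)-\mu_{k+1}(F)+\nu(F)$. Since $\mu_n(F)\le\sup_KF$, summation by parts gives

$$\sum_{k\ge n}a_k\mu_k(D)\le C\sum_{k\ge n}a_k\qquad\text{for every positive non-increasing }(a_k).\tag{10}$$

**Lemma 4.3.** *Let $\psi\in C^1(\Theta)$ and $\eta>0$. There are an integer $k_0$, independent of $n$ and of the starting point, and random variables $R_k\ge0$ such that*

$$\psi(\theta_l)-\psi(\theta_k)\le\sum_{k<i\le l}\Delta_i\big(\dot\psi(\theta_i)+\eta\big)+R_k\qquad\text{for }n\vee k_0\le k\le l<\tau.\tag{11}$$

*Moreover, $R_k\to0$ almost surely as $k\to\infty$, and $\mathbb E\sup_{k\ge n}R_k\to0$ as $n\to\infty$.*

*Proof.* Take $\delta$ and $g_\theta$ from Lemma 4.2, and $k_0$ with $\varepsilon_{k_0}\le\delta$. For $i>n$, put

$$Y_i=\Delta_ig_{\theta_{i-1}}(X_i)\mathbf 1_{i\le\tau},\qquad Z_i=\mathbb E[Y_i\mid\mathcal F_{i-1}],\qquad S_l=\sum_{n<i\le l}(Y_i-Z_i).$$

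For $n\vee k_0<i<\tau$, the mean value theorem and (7) give

$$\psi(\theta_i)-\psi(\theta_{i-1})-\Delta_i\big(\dot\psi(\theta_i)+\eta\big)\le\Delta_i(g_{\theta_i}-P_{\theta_i}g_{\theta_i})(X_i)\le Y_i-Z_{i+1}+C\Delta_i\varepsilon_i .$$

The last step uses the Lipschitz bound, $g_\theta\ge0$ and $\Delta_{i+1}\le\Delta_i$. Summing proves (11) with

$$R_k=Z_{k+1}+\sup_{l\ge k}|S_l-S_k|+C\sum_{i>k}\Delta_i\varepsilon_i.$$

For $1<\rho\le2$, Burkholder's inequality [5] gives $\mathbb E\sup_l|S_l|^\rho\le C\sum_i\mathbb E|S_i-S_{i-1}|^\rho$ for any martingale starting from zero. Together with Jensen's inequality and (10), it yields

$$\mathbb E\Big[\sup_l|S_l|^\rho+\sum_{i>n}Z_i^\rho\Big]\le C\sum_{i>n}\mathbb EY_i^\rho\le C\sum_{i>n}\Delta_i^\rho\mu_i(D)\le C\sum_{i\ge n}\Delta_i^\rho.$$

So $(S_l)$ converges and $Z_i\to0$ almost surely. Both claims on $R_k$ follow, because $\sum\Delta_i^\rho$ and $\sum\Delta_i\varepsilon_i$ are finite. □

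### 4.5. Control of the increments

**Lemma 4.4.** *The event $J=\{\tau<\infty,\ |\theta_\tau-\theta_{\tau-1}|>\varepsilon_\tau\}$ satisfies $\mathbb P(J)\to0$ as $n\to\infty$.*

*Proof.* Put $c_k=(\Delta_k/\varepsilon_k)^p$. Since $s\ge p$, we have $|H_\theta|^p\le CD$, so $c_\tau D(X_\tau)\ge1/C$ on $J$. If $(c_k)$ is non-increasing, Markov's inequality and (10) give $\mathbb P(J)\le C\sum_{k\ge n}c_k$, and we are done. This covers all steps and thresholds that are powers of $k$. The three steps below are needed only because (A4) allows $(c_k)$ to oscillate.

*Step 1: a tail bound.* Let $a=1/(1+\lambda)$ and $\gamma=1+1/\lambda$, so that $a=1-1/\gamma$ and $a\gamma=1/\lambda$. By (6), $D\ge\kappa F^a$ for some $\kappa>0$. Set $y_m=(1+\kappa m/\gamma)^{-\gamma}$. Bernoulli's inequality gives $y_{m+1}\ge y_m(1-\kappa y_{m+1}^{1/\gamma})$. Wherever $y_{m+1}F\le1$, (4) then gives

$$y_mQ_\theta F\le y_mF(1-\kappa F^{-1/\gamma})\le y_{m+1}F.$$

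Hence $Q_\theta(1\wedge y_mF)\le1\wedge y_{m+1}F$ everywhere. Iterating from $y_0=1$ gives $Q_\theta^m1\le1\wedge y_mF$. Iterating (9) gives $\mu_k(1\wedge y_mF)\le C\sum_{i\ge m}y_i\le Cy_m^a$. As $y_m/y_{m+1}$ is bounded, we obtain, for $m\ge1$, $k\ge n$ and $y>0$,

$$Q_\theta^m1\le1\wedge Cm^{-\gamma}F,\qquad\mu_k(1\wedge yF)\le Cy^a.\tag{12}$$

*Step 2: freezing the parameter.* Let $c>0$ and $1\le m\le k-n$. On $\{k-m<\tau\}$, define $f_i=Q_{\theta_{k-m}}^{k-i}(1\wedge cD)$ for $k-m\le i\le k$. These functions are known at time $k-m$ and take values in $[0,1]$. By (4), $\sum_i\nu(f_i)\le c\,\nu(F)$.

For $k-m\le i<k\wedge\tau$, we have $|\theta_i-\theta_{k-m}|\le m\varepsilon_{k-m}$, so (H2-iii) gives

$$P_{\theta_i}f_{i+1}\le f_i+\nu(f_{i+1})+\big(1\wedge C(m\varepsilon_{k-m})^\beta F\big).$$

Condition successively on $\mathcal F_{k-1},\dots,\mathcal F_{k-m}$. Bounding $f_{k-m}$ and the $m$ error terms by (12), we get

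$$\mu_k(1\wedge cD)\le C\big(c+m^{-1/\lambda}+m^2\varepsilon_{k-m}^{a\beta}\big).\tag{13}$$

*Step 3: blocks.* Let $n_0=n$ and $n_{j+1}=\min\{k:\varepsilon_k\le\varepsilon_{n_j}/2\}$. On the block $n_j\le k<n_{j+1}$, the sequence $d_k=(\Delta_k/\varepsilon_{n_j})^p$ is non-increasing and $d_k\le c_k\le2^pd_k$. Concavity gives $P_\theta D\le D+b\phi'(1)$, so

$$d_kD(X_k)\mathbf 1_{k\le\tau}+b\phi'(1)\sum_{k<i<n_{j+1}}d_i$$

is a nonnegative supermartingale on the block. It reaches $1/C$ if $J$ occurs with $\tau$ in the block. Apply the maximal inequality conditionally on $\mathcal F_{n_j}$, cap the resulting bound at $1$, and sum over $j$:

$$\mathbb P(J)\le C\sum_{k\ge n}c_k+C\sum_{j\ge0}\mu_{n_j}(1\wedge c_{n_j}D).$$

Fix $N\ge2$. For $j<N$, use (12) and $D\le F$. For $j\ge N$, use (13) with $m=\lfloor j/2\rfloor$. In that case $n_j-m\ge n_{j-m}$, so $\varepsilon_{n_j-m}\le2^{-j/2}\varepsilon_0$. Thus

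$$\mathbb P(J)\le C\sum_{k\ge n}c_k+CN\sup_{k\ge n}c_k^a+C\sum_{j\ge N}\big(j^{-1/\lambda}+j^22^{-a\beta j/2}\big).$$

The last series converges because $\lambda<1$. Let $n\to\infty$, then $N\to\infty$. □

### 4.6. End of the proof of Theorem 3.1

Let $y<y'$ be such that $[y,y']$ does not meet $w(\mathcal L)$. By compactness, $\dot w\le-\eta$ on $\mathcal K\cap w^{-1}([y,y'])$ for some rational $\eta>0$. Call $k<l<\tau$ an *upcrossing* if $w(\theta_k)\le y$, $w(\theta_l)>y'$, and $w(\theta_i)\in[y,y']$ for $k<i<l$. For an upcrossing with $k\ge k_0$, (11) with $\psi=w$ gives

$$y'-y\le C\Delta_l+R_k.\tag{14}$$

*The number of runs is finite.* Take $y=M_0$ and $y'\in(M_0,M_1)$. Choose $\mathcal K=\mathcal K_{j_0}$ containing the compact set $\mathcal W_{y'}$ in its interior. Let $n\ge k_0$ be so large that $\varepsilon_n<d(\mathcal W_{y'},\mathbb R^d\setminus\mathcal K)$.

On $\{\tau<\infty\}\setminus J$, we have $w(\theta_n)\le y$ and $w(\theta_{\tau-1})>y'$, so there is an upcrossing. By (14) and Lemmas 4.3 and 4.4, $\mathbb P(\tau<\infty)\le1/2$ for all large $n$, uniformly in the starting point.

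Run $j\ge j_0$ starts at a time $n\ge j$ and cannot end before the corresponding $\tau$. By the strong Markov property, each run of large index is therefore the last one with conditional probability at least $1/2$. So there is almost surely a last run.

*The last run converges.* Its index and starting time take countably many values. It is thus enough to prove convergence almost surely on $\{\tau=\infty\}$, for each $\mathcal K$, $n$ and starting point. Discard a null set so that $R_k\to0$ for every rational $\eta$, when $\psi$ is $w$, a coordinate function, or the negative of a coordinate function.

If the bounded sequence $w(\theta_k)$ did not converge, (A1-iv) would give an interval $[y,y']$ disjoint from $w(\mathcal L)$ and strictly between its lower and upper limits. There would be arbitrarily late upcrossings, contradicting (14). So $w(\theta_k)$ converges.

Applied to the coordinates, (11) gives

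$$|\theta_l-\theta_k|\le C\sum_{k<i\le l}\Delta_i+o(1)\qquad\text{as }k\to\infty,\text{ uniformly in }l\ge k.$$

Suppose that $\theta_k\to\theta^*\notin\mathcal L$ along a subsequence. Choose a ball $B$ around $\theta^*$ and a rational $\eta>0$ with $\dot w\le-2\eta$ on $B$. Let $l=l(k)$ be the first index with $\sum_{k<i\le l}\Delta_i\ge T$, where $T>0$ is fixed. If $T$ is small enough, the last display shows that $\theta_k,\dots,\theta_l\in B$ for large $k$ in the subsequence. Then (11) gives $w(\theta_l)-w(\theta_k)\le-\eta T+o(1)$, which contradicts the convergence of $w(\theta_k)$.

All cluster points of $(\theta_k)$ therefore lie in $\mathcal L$. Since $\mathcal K$ is compact, $d(\theta_k,\mathcal L)\to0$. □

## 5. Examples: the condition (A3)

This section is not needed for Theorem 3.1. In both examples, $\Theta=\mathbb R$, the kernel does not depend on $\theta$, and $p=q=s=2$, $\beta=1$, $\alpha=1/2$. The mean field has the form $h(\theta)=\theta^*-\theta$, so (A1) holds with $w=h^2$. Condition (A4) holds for $\Delta_k=(k+1)^{-1}$ and $\varepsilon_k=(k+1)^{-1/4}$.

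We show that (DRI) and (H1)–(H3) hold, while (A3) fails for every choice of $W$ and of its exponents.

### 5.1. A polynomially ergodic chain

On $\mathcal X=\{1,2,\dots\}$, let $P(x,x-1)=1$ for $x\ge2$, and $P(1,\cdot)=\nu$ with $\nu(x)\propto x^{-7}$. This chain is irreducible and aperiodic, and $\pi(x)$ is of order $x^{-6}$. Take

$$V^2(x)=x^5,\qquad\phi(v)=v^{4/5},\qquad\mathcal C=\{1\},\qquad H_\theta(x)=x^2-\theta.$$

Since $(x-1)^5\le x^5-x^4$, (2) holds with $b=\nu(V^2)<\infty$ and $\delta_0=1$. Here $U(x)=x^2$ and $r_k=(1+k/5)^4$. So (H1) holds, and (H2) holds with $T=\lceil\delta^{-1/2}\rceil$. Condition (H3) holds because $\mathcal C$ is finite.

Any solution of the Poisson equation satisfies $g(x)-g(x-1)=x^2-\pi(U)$ for $x\ge2$, so $g(x)\sim x^3/3$. Thus (A3-i) forces $W(x)\ge cx^3$ for some $c>0$, and then $\nu(W^2)=\infty$.

Now start from a state $x$ with $W(x)<\infty$. The first $x-1$ steps are deterministic, so $\theta_0,\dots,\theta_{x-1}$ lie in a fixed compact set, and $X_x$ has law $\nu$. This contradicts (A3-ii) at time $k=x$, for any exponent at least $2$.

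The example also locates two errors in [7]. First, $P^kU(x)=(x-k)^2$ for $x>k$, so $\|P^kU-\pi(U)\|_U\ge1$ for every $k$, contrary to [7, Eq. (11)]. Second, $\pi(V^2)=\infty$, so $P^kV^2(x)\to\infty$, contrary to [7, Lemma 4.6] applied with $H=0$.

### 5.2. Independent sampling

Adding [7, Eq. (11)] as a hypothesis would not restore (A3). On $\mathcal X=\mathbb Z\setminus\{0\}$, let $P(x,\cdot)=\pi$ with $\pi(x)\propto|x|^{-3}(1+\log|x|)^{-2}$. That bound then holds trivially. Take

$$V(x)=|x|,\qquad\phi(v)=\frac{v}{2+\log v},\qquad H_\theta(x)=U(x)\sin(\theta x)-\theta.$$

Since $\phi(v)\le v/2$, (DRI) and (H3) hold with $b=\pi(V^2)$ and the finite set $\mathcal C=\{V^2\le2b\}$. Since $\phi(v)\ge cv^{4/5}$, we have $r_k\ge c'k^4$, which gives (H1) and (H2-i) as before. Also $|H_\theta-H_{\theta'}|\le2V^2|\theta-\theta'|$, and $h(\theta)=-\theta$ by symmetry.

If (A3-i) held with an exponent $\alpha'>0$, then $H_\theta-h(\theta)=g_\theta-Pg_\theta$ would be $\alpha'$-Hölder on $[-1,1]$ for $\|\cdot\|_W$. Comparing $\theta=1/x$ with $\theta=0$ gives $W(x)\ge c|x|^{\alpha'}U(x)$. Hence $\pi(W^2)=\infty$, which contradicts (A3-ii) at $k=1$.

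### 5.3. Regularity of the solution of the Poisson equation

Condition (A3-ii) holds with $W=V$, because $P_\theta V^p\le V^p+b$. Condition (A3-i) also holds, but with a larger weight. The examples show that a common weight need not exist.

**Proposition 5.1.** *Under (A2), (DRI), (H1) and (H2), the Poisson equation has solutions satisfying (A3-i) with $W=V^p$ and the exponent $\alpha$ of (H2).*

*Proof.* It suffices to work on each $\mathcal K_j$, $j\ge1$, since solutions can be combined with a locally finite smooth partition of unity on $\Theta$. We use (4), (5), (6) and the first bound in (12), none of which involves the step sizes.

Let $N_\theta=\sum_{k\ge0}Q_\theta^k$, and let $f_\theta$ be either $H_\theta$ or $1$. Then $|N_\theta f_\theta|\le CF$. For $\delta=|\theta-\theta'|\in(0,1]$, put $T=\lceil\delta^{\alpha-\beta}\rceil$. By Hölder's inequality,

$$\sum_{k\ge T}Q_\theta^kU\le\Big(\sum_{k\ge T}Q_\theta^kD\Big)^{1/s}\Big(\sum_{k\ge T}Q_\theta^k1\Big)^{1/q}\le CT^{-1/(\lambda q)}F\le C\delta^\beta F.$$

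By concavity, $Q_\theta^jD\le D+\phi'(V^p)F\le CD$, so $Q_\theta^jU\le CU$. Now sum the identity

$$Q_\theta^kf_\theta-Q_{\theta'}^kf_{\theta'}=Q_\theta^k(f_\theta-f_{\theta'})+\sum_{i+j=k-1}Q_\theta^i(P_\theta-P_{\theta'})Q_{\theta'}^jf_{\theta'}$$

over $k<T$. By (H2-ii), (H2-iii) and (4), the sum is at most $CT\delta^\beta F\le C\delta^\alpha F$ in absolute value. So $N_\theta f_\theta$ is $\alpha$-Hölder for $\|\cdot\|_F$.

By (5), $h(\theta)=\nu(N_\theta H_\theta)/\nu(N_\theta1)$, and the denominator is at least $1$. Hence $h$ is bounded and $\alpha$-Hölder, and so is $g_\theta=N_\theta H_\theta-h(\theta)N_\theta1$ for $\|\cdot\|_F$. Finally $\nu(g_\theta)=0$, so

$$P_\theta g_\theta=Q_\theta g_\theta=g_\theta-H_\theta+h(\theta).$$

This is the Poisson equation, and it gives the same bounds for $P_\theta g_\theta$. □

## 6. Conclusion

The convergence stated in [7, Theorem 3.1] holds for all step sizes and thresholds allowed by (A4), without (H3). The intermediate condition (A3) can fail under the same hypotheses, although the Poisson equation still has a Hölder solution for the weight $V^p$. Convergence does not require that solution: a Poisson inequality, built from finitely many bounded functions and one concave transform of the drift function, is enough.

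## References

[1] Andrieu, C., Moulines, É. and Priouret, P. (2005). Stability of stochastic approximation under verifiable conditions. *SIAM Journal on Control and Optimization* **44** 283–312.

[2] Andrieu, C. and Vihola, M. (2014). Markovian stochastic approximation with expanding projections. *Bernoulli* **20** 545–585.

[3] Atchadé, Y. F. and Fort, G. (2012). Limit theorems for some adaptive MCMC algorithms with subgeometric kernels: Part II. *Bernoulli* **18** 975–1001. Section numbers refer to arXiv:0911.0221.

[4] Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

[5] Burkholder, D. L. (1973). Distribution function inequalities for martingales. *The Annals of Probability* **1** 19–42.

[6] Chen, H.-F., Guo, L. and Gao, A.-J. (1987). Convergence and robustness of the Robbins-Monro algorithm truncated at randomly varying bounds. *Stochastic Processes and their Applications* **27** 217–231.

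[7] Debavelaere, V., Durrleman, S. and Allassonnière, S. (2021). On the convergence of stochastic approximations under a subgeometric ergodic Markov dynamic. *Electronic Journal of Statistics* **15** 1583–1609. Statements and numbering refer to the authors' manuscript.

[8] Douc, R., Fort, G., Moulines, E. and Soulier, P. (2004). Practical drift conditions for subgeometric rates of convergence. *The Annals of Applied Probability* **14** 1353–1377.

[9] Fort, G., Moulines, E., Schreck, A. and Vihola, M. (2014). Convergence of Markovian stochastic approximation with discontinuous dynamics. arXiv:1403.6803.

[10] Glynn, P. W., Lin, N. and Liu, Y. (2026). Computable bounds on the solution to Poisson's equation for general Harris chains. *Stochastic Processes and their Applications* **201** 105033.

[11] Hervé, L. and Ledoux, J. (2023). Rate of convergence of Nummelin-type representation of the invariant distribution of a Markov chain via the residual kernel. *Electronic Communications in Probability* **28**, no. 58, 1–13.

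[12] Jarner, S. F. and Roberts, G. O. (2002). Polynomial convergence rates of Markov chains. *The Annals of Applied Probability* **12** 224–247.

[13] Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.

[14] Nummelin, E. (1984). *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.

[15] Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability* **44** 458–475.
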